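# Optimal unbiased estimators on networks: convex hulls and uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased estimators that store and reuse the intermediate results of a simulation program with $d$ modules are considered. Their smallest work-normalized variance is shown to be the minimax value over all adaptive and nonlinear procedures. When the modules form a tree, a convex hull gives this value within $4.1\%$, and the corresponding sampling rates are found in $O(d\log d)$ time. For general programs, it is proved that no algorithm, whatever its running time, approximates the value or constructs a near-optimal estimator. This holds for every constant approximation factor, and even for the factor $\exp((\ln d)^{1/6})$, although all costs and variances are given exactly.

## 1 Introduction

A simulation program is usually assembled from modules, each of which draws random numbers and passes its result to other modules. Rerunning every module in every replication is wasteful when an expensive module has little effect on the output, and many variance reduction methods therefore reuse intermediate results. Splitting (Asmussen and Glynn 2007, Section V.5) is the simplest example. Haas (2014) proposes result caching for composite models and analyses the case of two modules. Andronov and Merkuryev (2000) resample stored results along a tree. Incomplete U-statistics (Blom 1976) and product-form estimators (Kuntz, Crucinio and Johansen 2022) recombine independent inputs. Randomized dimension reduction (Kahalé 2020) handles any number of modules arranged in a line, such as the steps of a time-varying Markov chain.

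Such methods are compared through their work-normalized variance, which is the expected cost multiplied by the variance (Glynn and Whitt 1992). Rhee and Glynn (2015) minimize it in cubic time for randomized multilevel estimators. Kahalé (2019) characterizes the optimal distribution of these estimators by a lower convex hull and computes its truncation in linear time. The same hull optimizes randomized dimension reduction. These results optimize within a prescribed family of estimators, and they rely on a linear ordering of the computation. They do not say whether some other method beats the hull, or whether the best estimator can still be found without a linear ordering. This paper answers both questions for modular programs.

1. It shows that the smallest work-normalized variance $R^*$ attainable by reusing results is exactly the minimax value over all procedures, including biased, adaptive and nonlinear ones (Theorem 2.1).
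2. It extends the hull formula to a lower bound on $R^*$ for every network of modules. The bound is tight within $4.1\%$ on trees, and can be off by an unbounded factor on every other network (Theorem 3.1).
3. Its main result is that, on general networks, **$R^*$ cannot be computed, even within a factor $\exp((\ln d)^{1/6})$** (Theorem 4.1). This factor grows faster than any power of $\ln d$. No algorithm constructs a reuse estimator that is optimal within this factor, and the number of samples that such an estimator needs has no computable bound.

The main result uses one deep external theorem, the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2025). Groups have previously been encoded by partitions or random variables to show that exact questions on entropies are undecidable (Kühne and Yashfe 2022, Li 2023). Exact undecidability would not prevent one from finding an estimator within $1\%$ of the optimum. The main new step here is an amplification theorem (Proposition 4.2). It turns an arbitrarily small combinatorial defect into a large loss of efficiency, for estimators with weights of either sign.

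The model is defined in §2. Trees are treated in §3 and general networks in §4. A worked example follows in §5, and §6 concludes. Proofs that are not given in the text appear in the appendix.

## 2 The reuse estimators

A *network* is a directed acyclic graph on the modules $1,\dots,d$, in which every module has a path to the output module $d$. Arcs go from parents to children. Let $A(v)$ consist of $v$ and its ancestors. Let $U_1,\dots,U_d$ be independent and uniform on $[0,1)$. At cost $c_v>0$, module $v$ computes a vector $X_v$ as a measurable function of $U_v$ and of the results of its parents. The output $Y=X_d=f(U_1,\dots,U_d)$ is real and square-integrable, and the goal is to estimate $E(Y)$.

**Example 2.1.** A Markov chain $X_v=g_v(U_v,X_{v-1})$ is a path. A demand model and a supply model that feed a pricing model form a tree. If both read a common weather scenario, the network is no longer a tree.

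The ANOVA decomposition (Efron and Stein 1981) writes $Y-E(Y)=\sum_u f_u$, where $u$ ranges over the nonempty sets of modules. The term $f_u$ depends only on $(U_i:i\in u)$ and integrates to zero in each of these variables. Let $\sigma_u^2=\operatorname{Var}(f_u)$.

An *instance* consists of a network, its costs, and nonnegative numbers $\sigma_u^2$, not all zero. Every instance comes from a program: let the modules forward their inputs, and take $f=\sum_u\sigma_u\prod_{i\in u}\operatorname{sign}(2U_i-1)$.

### 2.1 Designs

A *design* is a finite set $\Omega\subset\mathbb N^d$ with real weights $w(\omega)$ that sum to $1$. The coordinates of $\omega$ are called its *labels*. Given independent uniform variables $U_v^{(k)}$, the associated reuse estimator is
$$Z=\sum_{\omega\in\Omega}w(\omega)\,f\big(U_1^{(\omega_1)},\dots,U_d^{(\omega_d)}\big).$$
It is unbiased.

A *$u$-block* is a class of points of $\Omega$ that have the same labels on $u$. Let $n_v$ be the number of $A(v)$-blocks. Module $v$ is run once for each of them, so the cost of $Z$ is
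$$\tau(\Omega)=\sum_v c_vn_v.$$
Two evaluations of $f_u$ are uncorrelated unless they lie in the same $u$-block, and evaluations of different terms are uncorrelated. Writing $w(B)=\sum_{\omega\in B}w(\omega)$, it follows that
$$\operatorname{Var}(Z)=\sum_u\sigma_u^2\sum_{u\text{-blocks }B}w(B)^2.\tag{2.1}$$
Define
$$R^*=\inf_{(\Omega,w)}\tau(\Omega)\operatorname{Var}(Z).$$
This number depends only on the instance. By the Cauchy–Schwarz inequality, $R^*\ge c_d\sum_u\sigma_u^2>0$.

### 2.2 Arbitrary procedures

A *procedure* is a measurable, randomized, sequential rule that knows the instance but not the functions computed by the modules. At each step it chooses a module $v$ and a point $x\in[0,1)^{A(v)}$, such that each parent of $v$ has already been run at the corresponding restriction of $x$. It pays $c_v$ and observes the result of $v$ at $x$. Storage and all other computations are free. It eventually stops and returns a number.

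Stratification, quasi-Monte Carlo, adaptive importance sampling and multilevel methods obtained by freezing inputs are all procedures. Let $\mathcal F$ be the class of programs on the network whose ANOVA variances are at most the numbers $\sigma_u^2$.

**Theorem 2.1.** *Let $C>0$. If a procedure has expected cost at most $C$ for every program in $\mathcal F$, then the supremum over $\mathcal F$ of its mean square error is at least $R^*/C$.*

Reuse estimators are procedures, and (2.1) is increasing in each $\sigma_u^2$. Thus $R^*$ is the infimum, over all procedures, of the worst-case expected cost times the worst-case mean square error.

## 3 Optimal design: the tree case

### 3.1 The lower hull

Arcs implied by longer paths do not affect the sets $A(v)$, and are deleted in this section. The network is a *tree* if every module other than $d$ has exactly one child.

Call a set $S$ of modules *closed* if it contains the children of its members. For such a set, let
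$$t(S)=\sum_{v\in S}c_v,\qquad \gamma(S)=\sum\{\sigma_u^2:\ u\subseteq A(v)\text{ for some }v\notin S\}.$$
Let $(\vartheta_i,\gamma_i)$ be the vertices, from left to right, of the lower hull of the points $(t(S),\gamma(S))$. The first vertex is $(0,\operatorname{Var}(Y))$, and the last has ordinate $0$. Set
$$H=\Big(\sum_i\sqrt{(\gamma_i-\gamma_{i+1})(\vartheta_{i+1}-\vartheta_i)}\Big)^2.$$

**Theorem 3.1.**

1. *For every instance, $R^*\ge H$.*
2. *If the network is a tree, then $R^*\le H/(2\ln^22)<1.041\,H$.*
3. *On any fixed network that is not a tree, $R^*/H$ is unbounded as the costs and variances vary.*

On a path, a closed set consists of the last $i$ modules, and $\gamma(S)=\operatorname{Var}(E(Y\mid X_{d-i}))$ for $i<d$. Then $H$ is the hull formula of Kahalé (2019, 2020). When these variances are positive, optimized randomized dimension reduction has asymptotic work-normalized variance at most $2H$ (Kahalé 2020, Theorems 2.1 and 3.1). It is therefore minimax within a factor $2$ among all procedures.

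### 3.2 The algorithm

Assume that the network is a tree. Each set $u$ has a first common descendant, namely the module $v$ with the smallest $A(v)\supseteq u$. Let $s_v$ be the sum of $\sigma_u^2$ over the sets whose first common descendant is $v$. Then $\gamma(S)=\sum_{v\notin S}s_v$ and
$$s_v=\operatorname{Var}(E(Y\mid X_v))-\sum_{v'\text{ parent of }v}\operatorname{Var}(E(Y\mid X_{v'})),$$
so only $d$ variances are needed.

For a set $G$ of modules, let $s(G)$ and $c(G)$ be the sums of $s_v$ and $c_v$ over $G$. Step 1 below is the merging rule of Horn (1972). Step 2 is the power-of-two rounding of Roundy (1985).

1. Start with each module in its own active group. While active groups remain, select one, $G$, with the largest ratio $s(G)/c(G)$. If the child of its last module lies in an active group, merge the two groups. Otherwise deactivate $G$ and set $q_v=\sqrt{s(G)/c(G)}$ for $v\in G$.
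2. Set $\hat q_v=2^{\lfloor\log_2q_v+\xi\rfloor}$, with $\hat q_v=0$ if $q_v=0$. Choose $\xi\in[0,1)$ to minimize $(\sum_v c_v\hat q_v)(\sum_{q_v>0}s_v/\hat q_v)$.
3. For a large integer $k$, run module $v$ exactly $n_v=\max(4^k,8^k\hat q_v)$ times. Independently on each arc, assign the parent's results to the child's runs uniformly at random, subject to using all of them equally often. Return the average of the $n_d$ outputs.

Steps 1 and 2 take $O(d\log d)$ arithmetic operations, using a heap, a union-find structure and a sort of the at most $d$ breakpoints in $\xi$. Appendix B shows that the resulting estimator satisfies the bound in part 2 of Theorem 3.1 in the limit $k\to\infty$.

## 4 Optimal design: the general case

### 4.1 Uncomputability of the optimum

In this section, instances have rational costs and variances. Let $\rho(d)=\exp((\ln d)^{1/6})$.

**Theorem 4.1.** *There is an algorithm that, given a Turing machine $\mathcal M$ and an integer $K\ge1$, outputs an instance such that*
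$$R^*\le2\ \text{ if }\mathcal M\text{ halts},\qquad R^*>2K\rho(d)\ \text{ otherwise},$$
*where $d$ is the number of modules. The network has three layers: sources, intermediate modules and the output.*

**Corollary 4.1.** *Fix $K\ge1$. No algorithm performs any one of the following tasks on all instances.*

1. *Output a rational number in $[R^*,K\rho(d)R^*]$.*
2. *Output a design with rational weights whose work-normalized variance is at most $K\rho(d)R^*$.*
3. *Output an integer $N$ such that some design with at most $N$ points has work-normalized variance at most $K\rho(d)R^*$.*

*Proof.* By Theorem 4.1, the first task decides the halting problem. By (2.1), the second task solves the first. Up to relabelling, there are finitely many sets $\Omega$ with at most $N$ points. For each of them, optimal weights are found by solving a rational linear system. Hence the third task solves the second. ∎

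Exhaustive search over designs converges to $R^*$ from above. The corollary shows that there is no rule for deciding when the search has come within the stated factor. By Theorem 2.1, the minimax value over all procedures is equally uncomputable.

### 4.2 Partition systems

A *subgroup test* consists of finitely many generators, a finite set $W$ of words in the generators and their inverses, and a family $\mathcal D$ of subsets of $W$. Suppose each generator is assigned a permutation of a nonempty finite set. A point *passes* if the set of words of $W$ that fix it belongs to $\mathcal D$.

**Theorem 4.2 (Bowen et al. 2024, 2025).** *Given a Turing machine $\mathcal M$, one can compute a subgroup test and a rational $\epsilon_0\in(0,1]$ with the following properties. If $\mathcal M$ halts, there is an assignment in which every point passes. Otherwise, in every assignment, a fraction at least $\epsilon_0$ of the points fail.*

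This combines Main Theorem II of the first paper with Theorem 1.1 of the second. Their tests draw one of finitely many challenges at random, and the form above is obtained by taking the conjunction of the challenges that have positive probability.

A *partition system* consists of an integer $p\ge3$, a family $\Lambda$ of subsets of $\{1,\dots,p\}$ of size one or two, and positive integers $(m_s:s\in\Lambda)$, at least one of which equals $1$. A *structure* is a nonempty finite set with $p$ partitions. The *$s$-block* of a point is the intersection of its blocks in the partitions indexed by $s$. A point is *regular* if its $s$-block has exactly $m_s$ elements for every $s\in\Lambda$.

The system is *realizable* if, in some structure, all points are regular. It is *$\epsilon$-far* if, in every structure, a fraction at least $\epsilon$ of the points are irregular.

**Proposition 4.1.** *Given a Turing machine $\mathcal M$, one can compute a partition system and a rational $\epsilon\in(0,1]$ such that the system is realizable if $\mathcal M$ halts, and is $\epsilon$-far otherwise.*

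### 4.3 The network construction

Fix a partition system and an integer $T\ge1$. Let $\lambda=|\Lambda|$ and $m=\max_s m_s$. The sources of the network are the pairs $(i,j)$ with $1\le i\le p$ and $1\le j\le T$. The sources with a given $j$ form *column* $j$.

A *pattern* $P$ is a map from a set of columns to $\Lambda$, and its *size* is the number of these columns. Set
$$u(P)=\{(i,j):j\notin\operatorname{dom}P\text{ or }i\in P(j)\},\qquad m_P=\prod_{j\in\operatorname{dom}P}m_{P(j)}.$$
Thus extending a pattern makes $u(P)$ smaller. Distinct patterns give distinct nonempty sets, since $p\ge3$. Let $\alpha(P)$ be the probability of $P$ when a size is drawn uniformly from $\{0,\dots,T\}$ and a pattern of that size is then drawn uniformly.

For each pattern $P$ there is one intermediate module, with parent set $u(P)$. The intermediate modules are the parents of the output. Set
$$c_P=\alpha(P)\,m_P,\qquad \sigma^2_{u(P)}=\alpha(P)/m_P.\tag{4.1}$$
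The sources and the output each cost $1/(pT+1)$, and all other variances are zero.

**Proposition 4.2.** *Let $\epsilon\in(0,1]$, $\eta=\epsilon/(11m^2\lambda)$ and $\kappa=\lceil10^4m^2/\eta^4\rceil$. Let $T=2\kappa^3z^5$, where the positive integer $z$ is large enough that $e^z\ge T+1$. If the system is realizable, the instance (4.1) has $R^*\le2$. If the system is $\epsilon$-far, it has $R^*\ge e^{2z}$.*

The proof rests on the following observation. In an efficient design, the weight of a typical $u(P)$-block is roughly proportional to $m_P$. The logarithmic error in this proportionality is $O(z)$, and it is shared among many more than $z^2$ columns. A typical column is then forced to realize the partition system almost exactly.

*Proof of Theorem 4.1.* Apply Proposition 4.2 to the system given by Proposition 4.1. As $d=pT+(\lambda+1)^T+1$, we have $\ln d=O(z^5)$ for fixed $\mathcal M$, and so $\ln\rho(d)=o(z)$. Hence one can compute an integer $z$ with $e^z\ge T+1$ and $e^{2z}>2K\rho(d)$. ∎

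**Remark 4.1.** Corollary 4.1 remains true when every module has unit cost and at most two parents. Collect the inputs of each intermediate module, and of the output, through binary trees of auxiliary modules. Let $G$ be the total number of modules other than the intermediate ones, and let $N=G\,(T+1)!\,\lambda^T$. Replace module $P$ by a path of $Nc_P$ modules, and divide all variances by $N$. The two cost bounds used in Appendix D are then multiplied by $N$, so Proposition 4.2 is unchanged. Moreover, $\ln d=O(T\ln T)=o(z^6)$.

## 5 Numerical example

Let $Y=X_1+X_2+10X_1X_2$, where $X_1$ and $X_2$ are independent with mean $0$ and variance $1$. Let $c_1=c_2=100$ and $c_3=1$. Here $(s_1,s_2,s_3)=(1,1,100)$. Step 1 of §3.2 gives $q=(0.1,0.1,10)$, and $H=900$. The following values are calculated exactly from (2.1).

| Design | $(n_1,n_2,n_3)$ | Cost | Variance | Cost × Variance |
|---|---|---|---|---|
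| Standard Monte Carlo | $(1,1,1)$ | 201 | 102 | 20502 |
| Optimal splitting | $(1,10,10)$ | 1110 | 11.1 | 12321 |
| All pairs, at the rates $q$ | $(100,100,10^4)$ | 30000 | 0.03 | 900 |

The last design attains $H$. By Theorems 2.1 and 3.1, it is minimax among all procedures.

## 6 Conclusion

The convex hull formula extends from paths to trees, where it gives the minimax work-normalized variance within $4.1\%$. It extends to no other network. For general networks, no computable formula can replace it, even with a polylogarithmic loss.

The networks in Theorem 4.1 are very large, and the theorem does not rule out efficient algorithms for restricted classes such as series-parallel networks. It is also left open whether $R^*$ can be approximated within some larger factor that depends only on $d$.

## A Proof of Theorem 2.1

The proof uses the classical comparison with a Gaussian average case (Traub, Wasilkowski and Woźniakowski 1988). Let $\mathcal E$ be the worst-case mean square error of the procedure, assumed finite. Fix $r\in(0,1)$ and positive numbers $b$, $L$ and $C'$. Let $N=C'/c_d$, and let $M>N$ be an integer.

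Let each module $v\ne d$ return $x_{A(v)}$, and let the output be
$$f(x)=\theta+\sqrt r\sum_u\sigma_u\,\xi_u\big((\lfloor Mx_i\rfloor)_{i\in u}\big).$$
Here $\theta$ and the arrays $\xi_u$ are independent, centered and Gaussian, with $\operatorname{Var}(\theta)=b$ and
$$\operatorname{Cov}(\xi_u(k),\xi_u(k'))=\prod_{i\in u}\big(\mathbf 1\{k_i=k_i'\}-1/M\big).$$
Each array sums to zero along each coordinate. Hence the integral of $f$ is $\theta$. Its ANOVA variance at $u$ is $r\sigma_u^2M^{-|u|}$ times a chi-square variable with $(M-1)^{|u|}$ degrees of freedom. The probability $p_M$ that this program is outside $\mathcal F$ therefore goes to $0$ as $M\to\infty$.

Modify the procedure so that it returns $0$ instead of taking a step that would bring its cost above $C'$, and truncate its answer to $[-L,L]$. Let $\hat\theta$ and $\tau'$ be the new answer and cost. Then $E(\tau')\le C+C'p_M$. By Markov's inequality,
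$$E(\hat\theta-\theta)^2\le\mathcal E+4L^2(p_M+C/C')+E\big((L+|\theta|)^2\mathbf 1\{|\theta|>L\}\big).\tag{A.1}$$

Only the runs of module $d$ carry information. Let $\Omega$ be the set of vectors $\lfloor Mx\rfloor$ over these runs. Then $|\Omega|\le N$ and $\tau(\Omega)\le\tau'$. Given the internal randomness, every choice of the procedure is a function of the earlier observations. By induction on the steps, the conditional law of $\theta$ given the history is thus the Gaussian law that would be obtained if $\Omega$ had been fixed in advance. Its variance is
$$\min_{w\in\mathbb R^\Omega}\Big[b\,(1-w(\Omega))^2+r\sum_u\sigma_u^2\operatorname{Var}\Big(\sum_{\omega}w(\omega)\xi_u(\omega_u)\Big)\Big],$$
where the variances are calculated with $\Omega$ held fixed.

On a set of at most $N$ labels, the matrix $(\mathbf 1\{k=k'\}-1/M)$ has all its eigenvalues at least $1-N/M$. Let $r'=r(1-N/M)^d$. Taking tensor products shows that the second term in the bracket is at least $r'$ times the right side of (2.1). By homogeneity, it is at least $r'w(\Omega)^2R^*/\tau'$.

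Minimizing over the value of $w(\Omega)$ shows that the conditional variance is at least $(1/b+\tau'/(r'R^*))^{-1}$. This also holds when $\Omega$ is empty. By Jensen's inequality,
$$E(\hat\theta-\theta)^2\ge\Big(\frac1b+\frac{C+C'p_M}{r'R^*}\Big)^{-1}.$$
Combine this with (A.1), let $M$, $C'$, $L$ and $b$ go to infinity in this order, and then let $r\to1$. This gives $\mathcal E\ge R^*/C$. ∎

## B Proof of Theorem 3.1

Since the slopes of the lower hull increase, for $y>0$,
$$\min_S\big(t(S)+\gamma(S)/y^2\big)=\sum_i\min\big(\vartheta_{i+1}-\vartheta_i,\ (\gamma_i-\gamma_{i+1})/y^2\big).$$
As $\int_0^\infty\min(a,b/y^2)\,dy=2\sqrt{ab}$, it follows that
$$2\sqrt H=\int_0^\infty\min_S\big(t(S)+\gamma(S)/y^2\big)\,dy.\tag{B.1}$$

**Part 1.** For any design and $x>0$, the set $S_x=\{v:n_v>x\}$ is closed. The number of $u$-blocks is at most $\min\{n_v:u\subseteq A(v)\}$. By (2.1) and the Cauchy–Schwarz inequality,
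$$\tau(\Omega)=\int_0^\infty t(S_x)\,dx,\qquad \operatorname{Var}(Z)\ge\sum_u\frac{\sigma_u^2}{\min\{n_v:u\subseteq A(v)\}}=\int_0^\infty\frac{\gamma(S_x)}{x^2}\,dx.$$
For $a>0$, the substitution $y=ax$ and (B.1) give $a\tau(\Omega)+\operatorname{Var}(Z)/a\ge2\sqrt H$. Minimizing over $a$ proves part 1.

**Part 2.** In Step 1 of §3.2, each group is a connected subtree, and the largest ratio $r$ among active groups never increases. The following property is maintained: if a closed set $S$ meets an active group $G$, then
$$s(G\setminus S)\ge r\,c(G\setminus S).\tag{B.2}$$
It is trivial for singletons. Suppose that $G$ is merged with the group $G'$ containing its child. A closed set that meets $G\cup G'$ meets $G'$, so (B.2) holds for $G'$. It also holds for $G$, either because $S$ meets $G$, or because $G\setminus S=G$ has ratio $r$. Adding the two inequalities proves the property for $G\cup G'$.

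When $G$ is deactivated, (B.2) thus holds for every closed $S$, with $r=s(G)/c(G)$. Summing over the final groups,
$$t(S)+\gamma(S)/y^2\ge\sum_G\min\big(c(G),s(G)/y^2\big).$$
The child of a module is deactivated no later than the module itself, so $q$ is nondecreasing along arcs. The set $\{v:q_v>y\}$ is therefore closed, and it gives equality above. By (B.1),
$$\sqrt H=\sum_G\sqrt{s(G)c(G)}=\sum_vc_vq_v=\sum_{q_v>0}s_v/q_v.$$

Let $\xi$ be uniform on $[0,1)$, and let $q_v'=2^{1/2-\xi}\hat q_v$. If $q_v>0$, then $\log_2(q'_v/q_v)$ is uniform on $[-1/2,1/2]$. Hence $q_v'/q_v$ and its inverse both have mean $1/(\sqrt2\ln2)$. For some $\xi$, it follows that
$$\Big(\sum_v c_v\hat q_v\Big)\Big(\sum_{q_v>0}\frac{s_v}{\hat q_v}\Big)\le\frac14\Big(\sum_v c_vq_v'+\sum_{q_v>0}\frac{s_v}{q_v'}\Big)^2\le\frac H{2\ln^22}.\tag{B.3}$$

In Step 3, the $n_v$ are powers of two that are nondecreasing along arcs, so the required assignments exist. Choose two output runs independently and uniformly. They use the same run of $v$ with probability $1/n_v$.

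Let $v$ be the first common descendant of $u$, and condition on the two outputs using different runs of $v$. If $v\in u$, their labels differ on $u$. Otherwise, $u$ contains modules $i$ and $i'$ in the subtrees of two different parents of $v$. By symmetry, any two distinct runs of $v$ use the same run of $i$ with probability
$$\frac{1/n_i-1/n_v}{1-1/n_v}\le4^{-k}.$$
The same bound holds for $i'$, and the two events depend on independent assignments. The mean of (2.1) over the assignments is thus at most $\sum_vs_v/n_v+16^{-k}\operatorname{Var}(Y)$, and some assignment does at least as well. The cost is $8^k(\sum_v c_v\hat q_v+o(1))$. Letting $k\to\infty$ and using (B.3) proves part 2.

**Part 3.** Some module $a$ has two children $b$ and $b'$, neither of which is an ancestor of the other. Set $c_b=c_{b'}=1$, and give all other modules cost $\delta^2$. Set $\sigma^2_{\{a\}}=\delta^2$ and $\sigma^2_{\{a,b,b'\}}=1$, with all other variances zero.

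The common descendants of $b$ and $b'$ form a closed set $S$ with $t(S)\le d\delta^2$ and $\gamma(S)=\delta^2$. Using this set, the empty set and the full set, the integrand in (B.1) is at most
$$\min\big(d\delta^2,(1+\delta^2)/y^2\big)+\min\big(2+d\delta^2,\delta^2/y^2\big).$$
Thus $H=O(\delta^2)$ as $\delta\to0$.

Now take any design. Suppose its $k$th $\{a\}$-block has weight $w_k$ and uses $x_k$ runs of $b$ and $y_k$ runs of $b'$. Then
$$\tau(\Omega)\ge\sum_k2\sqrt{x_ky_k},\qquad\operatorname{Var}(Z)\ge\sum_kw_k^2\Big(\delta^2+\frac1{x_ky_k}\Big)\ge\sum_k\frac{2\delta w_k^2}{\sqrt{x_ky_k}}.$$
By the Cauchy–Schwarz inequality, $R^*\ge4\delta$. ∎

## C Proof of Proposition 4.1

Permutations act on the right in this section. Triples of commuting involutions are used as building blocks, as in the solution groups studied by Slofstra (2019).

Take the test of Theorem 4.2. Replace each generator by a word $aa'$ in two new letters, and its inverse by $a'a$. Letters will be assigned involutions. If $\mathcal M$ does not halt, a fraction at least $\epsilon_0$ of the points fail in every such assignment.

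Every permutation of a finite set is a product of two involutions. So if $\mathcal M$ halts, there is an assignment of involutions on a set $X$ in which all points pass. They can be taken without fixed points: replace $X$ by $X\times\{0,1\}$ and let each letter also flip the new bit. This preserves passing, because the words of $W$ have even length.

Let $W^+$ be the set of all words of length at most $l$, where $l\ge1$ bounds the lengths in $W$.

### C.1 The system

The partitions will be named by symbols. The following terms specify the numbers $m_s$.

- A *matching* is a symbol $\mathsf r$ with $m_{\{\mathsf r\}}=2$. In any structure, it defines the involution that swaps the points of each two-point block and fixes all other points.
- Two matchings *avoid* each other if $m_{\{\mathsf r,\mathsf r'\}}=1$.
- A *frame* on matchings $\mathsf r_1,\dots,\mathsf r_k$ is a new symbol $\mathsf Q$ with $m_{\{\mathsf Q\}}=k+1$. A matching $\mathsf r$ *lies in* the frame if $m_{\{\mathsf r,\mathsf Q\}}=2$. The $\mathsf r_i$ are required to lie in the frame and to avoid each other.
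- To *link* two matchings is to add a new matching $\mathsf r*\mathsf r'$ and a frame on $\mathsf r,\mathsf r',\mathsf r*\mathsf r'$.

At a regular point $\omega$, the block of a frame is $\{\omega,\omega\mathsf r_1,\dots,\omega\mathsf r_k\}$. Any matching that lies in the frame sends $\omega$ to one of the points $\omega\mathsf r_i$.

Introduce matchings $\mathsf s_a$ for each letter $a$, matchings $\mathsf t_g$ for $g\in W^+$, and two matchings $\mathsf k,\mathsf k'$. For each letter $a$ and each word $g$ of length less than $l$, link the pairs
$$(\mathsf t_{ag},\mathsf t_g),\quad(\mathsf t_{ga},\mathsf t_g),\quad(\mathsf s_a,\mathsf k),\quad(\mathsf s_a,\mathsf k').$$
Consider the following conditions on a point $\omega$.

(a) If $\omega\mathsf k=\omega\mathsf k'$, then $\omega(\mathsf t_{ag}*\mathsf t_g)=\omega\mathsf s_a$ for all such $a,g$. Otherwise, $\omega(\mathsf t_{ga}*\mathsf t_g)=\omega\mathsf s_a$ for all such $a,g$.

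(b) The set $\{g\in W:\omega\mathsf t_g=\omega\mathsf t_\emptyset\}$ belongs to $\mathcal D$.

Write their conjunction in conjunctive normal form, with literals of the form $\omega\mathsf r=\omega\mathsf r'$ or $\omega\mathsf r\ne\omega\mathsf r'$. By repeating literals, assume that every clause has $k=2^e-1$ literals, for some $e\ge2$.

Add matchings $\mathsf v_1,\dots,\mathsf v_k$ and a frame $\mathsf V$ on them. For each clause, add new matchings $\mathsf x_1,\dots,\mathsf x_k,\mathsf y$ with the requirements below, where the $i$th literal compares $\mathsf r$ with $\mathsf r'$.

1. Link $\mathsf r$ and $\mathsf v_i$. Require $\mathsf x_i$ to lie in the resulting frame and to avoid $\mathsf r*\mathsf v_i$.
2. If the literal is an equality, do the same with $\mathsf r'$ in place of $\mathsf r$. If it is an inequality, require $\mathsf x_i$ to avoid $\mathsf r'$.
3. Require $\mathsf y$ to lie in $\mathsf V$ and to avoid every $\mathsf x_i$.

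This completes the system. Let $p$ be its number of symbols, and set $\epsilon=\epsilon_0/((p+1)|W^+|)$.

### C.2 The halting case

On the points $(x,b,y)\in X\times\{0,1\}\times\mathbb F_2^2$, define
$$(x,b,y)\mathsf s_a=(xa,b,y),\qquad(x,0,y)\mathsf t_g=(xg,1,y),\qquad(x,1,y)\mathsf t_g=(xg^{-1},0,y).$$
Let $\mathsf k$ add $(1,0)$ to $y$. Let $\mathsf k'$ add $(1,0)$ to $y$ if $b=0$, and $(0,1)$ if $b=1$.

The product $\mathsf t_{ag}\mathsf t_g$ acts on $x$ as $a$ when $b=0$, and as $g^{-1}ag$ when $b=1$. The product $\mathsf t_{ga}\mathsf t_g$ acts as $gag^{-1}$ when $b=0$, and as $a$ when $b=1$. Thus, for each of the four kinds of linked pairs, the two maps and their product are involutions without fixed points. Take $\mathsf r*\mathsf r'$ to be this product, and take the blocks of the frame to be the four-point orbits. Conditions (a) and (b) then hold at every point.

Now multiply the set by $\mathbb F_2^e$, with the previous maps acting trivially on the new factor. Let the $\mathsf v_i$ be the nonzero translations of this factor. Define $\mathsf V$ and the links with the $\mathsf v_i$ by orbits and products as before.

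For each clause, let $\mathsf x_i$ equal $\mathsf r$ where the $i$th literal is true, and $\mathsf v_i$ elsewhere. This is an involution, because the set $\{\omega:\omega\mathsf r=\omega\mathsf r'\}$ is invariant under $\mathsf r$ and under the translations. Let $\omega\mathsf y=\omega\mathsf v_i$, where $i$ is the first true literal at $\omega$. This index is invariant under the translations, so $\mathsf y$ is an involution. Requirements 1–3 hold at every point, and the system is realizable.

### C.3 The non-halting case

Consider a structure in which a fraction $\delta$ of the points are irregular.

Every regular point $\omega$ satisfies (a) and (b). Indeed, for each clause, $\omega\mathsf y=\omega\mathsf v_i$ for some $i$, and so $\omega\mathsf x_i\ne\omega\mathsf v_i$. Requirement 1 gives $\omega\mathsf x_i=\omega\mathsf r$. Requirement 2 then shows that the $i$th literal is true.

Call a point *good* if it and its images under all matchings are regular. If $\omega$ is good and there is a frame on $\mathsf r,\mathsf r',\mathsf r''$, listed in any order, then
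$$\omega\mathsf r\mathsf r'=\omega\mathsf r''.\tag{C.1}$$
This is because the left side lies in $\{\omega,\omega\mathsf r,\omega\mathsf r',\omega\mathsf r''\}$. It differs from the first two points since $\omega\mathsf r$ is regular, and from the third since $\mathsf r'$ is injective.

Write $\mathsf s_g$ for the product of the $\mathsf s_a$ along the word $g$. Suppose that $\omega\mathsf s_g$ is good for every $g\in W^+$. As all the maps involved are permutations, this excludes a fraction at most $(p+1)|W^+|\delta$ of the points $\omega$.

By (C.1), $\mathsf s_a$ commutes with $\mathsf k$ and $\mathsf k'$ at good points. Hence all the points $\omega\mathsf s_g$ fall in the same case of (a).

- In the first case, (a) and (C.1) give $\omega'\mathsf t_{ag}=\omega'\mathsf s_a\mathsf t_g$ at each of these points $\omega'$. Removing one letter at a time yields $\omega\mathsf t_g=\omega\mathsf s_g\mathsf t_\emptyset$ for $g\in W^+$.
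- In the second case, they give $\omega'\mathsf t_{ga}=\omega'\mathsf s_a\mathsf t_g$, which yields $\omega\mathsf t_g=\omega\mathsf s_g^{-1}\mathsf t_\emptyset$.

In both cases, $\omega\mathsf t_g=\omega\mathsf t_\emptyset$ if and only if $\mathsf s_g$ fixes $\omega$. By (b), $\omega$ passes the test under the assignment $a\mapsto\mathsf s_a$. Therefore $(p+1)|W^+|\delta\ge\epsilon_0$, that is, $\delta\ge\epsilon$. ∎

## D Proof of Proposition 4.2

For a design, the $u(P)$-blocks will be called $P$-blocks.

Suppose first that all points of some structure are regular. Since $m_s=1$ for some $s$, numbering the blocks of each partition identifies the structure with a set $\Omega_0\subset\mathbb N^p$. Take $\Omega=\Omega_0^T$ with equal weights, and with constant labels at the modules that are not sources. Every $P$-block has $m_P$ points. By (4.1) and (2.1), $\tau(\Omega)\le2|\Omega|$ and $\operatorname{Var}(Z)=1/|\Omega|$. Thus $R^*\le2$.

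Assume from now on that the system is $\epsilon$-far. The argument is in the spirit of parallel repetition (Raz 1998). Step 3 below is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The following lemma uses the level-set device of Namioka (1964) to handle unequal weights.

**Lemma D.1.** *Let $\nu$ be a positive probability measure on a structure, and let $B_s(\omega)$ be the $s$-block of $\omega$. Let $\beta_s$ be the measure of the set of points with $|m_s\nu(\omega)/\nu(B_s(\omega))-1|>\eta$. Then $\sum_{s\in\Lambda}\beta_s>\lambda\eta$.*

*Proof.* Fix $s$, and call the points counted by $\beta_s$ bad. Consider an $s$-block $B$ in which the bad points have conditional measure $b$.

Suppose that $b<1/(4m)$. The number of points of $B$ that are not bad lies between $m_s(1-b)/(1+\eta)$ and $m_s/(1-\eta)$. As $\eta\le1/(4m)$, this number equals $m_s$. Let $\nu_s=\nu(B)/m_s$ at these points, and $\nu_s=0$ on the rest of $B$. If instead $b\ge1/(4m)$, let $\nu_s=0$ on all of $B$. In both cases $\sum_{\omega\in B}|\nu(\omega)-\nu_s(\omega)|\le(\eta+4mb)\nu(B)$. Hence
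$$\|\nu-\nu_s\|_1\le\eta+4m\beta_s.$$

For $y>0$, restrict the partitions to the set $\{\nu>y\}$. The set $\{\nu_s>y\}$ meets each $s$-block in $0$ or $m_s$ points. So a nonempty restricted $s$-block can have the wrong size only if the two sets differ at $e\ge1$ points of the original block. In that case it has at most $m_s+e\le(m+1)e$ points. As the system is $\epsilon$-far,
$$\epsilon\,|\{\nu>y\}|\le(m+1)\sum_s\big|\{\nu>y\}\,\triangle\,\{\nu_s>y\}\big|.$$
Integrating over $y$ gives $\epsilon\le(m+1)(\lambda\eta+4m\sum_s\beta_s)$. If $\sum_s\beta_s\le\lambda\eta$, the right side is at most $10m^2\lambda\eta<\epsilon$, a contradiction. ∎

Set $h=\kappa z^2$ and $n=\kappa^2z^3$, so that $T=2nh$ and $h\le n$. Assume for contradiction that some design has $\tau(\Omega)\operatorname{Var}(Z)\le e^{2z}$.

**Step 1: block weights are roughly proportional to $m_P$.** For a $P$-block $B$ with $w(B)\ne0$, let $x_B=|w(B)|/m_P$. Module $P$ is run at least once for each $P$-block. Summing over the blocks of nonzero weight,
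$$\tau(\Omega)\ge\sum_P\alpha(P)\sum_B\frac{|w(B)|}{x_B},\qquad\operatorname{Var}(Z)=\sum_P\alpha(P)\sum_B|w(B)|\,x_B.$$
Let $a=\sqrt{\operatorname{Var}(Z)/\tau(\Omega)}$, and let $E_k$ denote the average over patterns of size $k$. For $0\le k\le T$,
$$E_k\sum_B|w(B)|\Big(\frac a{x_B}+\frac{x_B}a\Big)\le2(T+1)e^z\le2e^{2z}.$$
Consequently,
$$\mu_k:=E_k\sum_B|w(B)|\in[1,e^{2z}],\qquad E_k\sum_B|w(B)|\,\mathbf 1\{|\ln(x_B/a)|>3z\}\le2e^{-z}.\tag{D.1}$$

**Step 2: removing the signs.** Extending a pattern merges blocks, so $\mu_k$ is nonincreasing. Among the $h$ values $k_0\in\{0,2n,\dots,T-2n\}$, there is thus one with
$$\frac{\mu_{k_0+2n}}{\mu_{k_0}}\ge e^{-2z/h}\ge1-\frac2{\kappa z}.\tag{D.2}$$
Draw a pair $(P_0,B_0)$, where $P_0$ is a pattern of size $k_0$ and $B_0$ is a $P_0$-block, with probability proportional to $|w(B_0)|$. Given $P_0$, let $\nu$ be the measure that assigns mass $|w(B)|$ to each $P_0$-block $B$. The conditional law of $B_0$ is proportional to $\nu$.

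For an extension $P$ of $P_0$, let $B_P$ be the $P$-block containing $B_0$, and set
$$\ell(P)=\ln\frac{\nu(B_P)}{a\,m_P}.$$
Let $P$ be a uniformly random extension of $P_0$ by $b\le2n$ columns, independent of $B_0$ given $P_0$. Then
$$\Pr(|\ell(P)|>4z)\le\frac8{\kappa z}.\tag{D.3}$$

To see this, note that the probability equals $\mu_{k_0}^{-1}$ times the average, over uniform $P_0$ and uniform extensions $P$, of the $\nu$-mass of the offending $P$-blocks. Every $P$-block satisfies $\nu(B)\ge|w(B)|$. There are two kinds of blocks.

- If $\nu(B)>2|w(B)|$, then $\nu(B)\le2(\nu(B)-|w(B)|)$. By (D.2), these blocks contribute at most $2(\mu_{k_0}-\mu_{k_0+b})/\mu_{k_0}\le4/(\kappa z)$.
- Any other offending block has $|\ln(x_B/a)|>4z-\ln2>3z$. By (D.1), these blocks contribute at most $4e^{-z}\le4/(\kappa z)$.

This proves (D.3).

**Step 3: conditional probabilities stabilize.** Given $P_0$, and independently of $B_0$, make the following choices.

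- Draw $k$ uniformly from $\{0,\dots,n-1\}$, and let $P$ be a uniform extension of $P_0$ by $k$ columns.
- Draw distinct columns $j_1,\dots,j_h$ uniformly outside the domain of $P$.
- Draw $s_1,\dots,s_h$ independently and uniformly from $\Lambda$.

For $J\subseteq\{1,\dots,h\}$, let $P_J$ extend $P$ by $j_i\mapsto s_i$ for $i\in J$. For $i\notin J$, set
$$\pi_{i,J}=\frac{\nu(B_{P_J})}{\nu(B_{P_{J\cup\{i\}}})},\qquad\text{so that}\qquad\ell(P_J)-\ell(P_{J\cup\{i\}})=\ln(m_{s_i}\pi_{i,J}).\tag{D.4}$$

The labels in column $j_i$ are constant on $B_0$. Let $\Pi_{i,J}$ be their conditional probability vector, given $P_0$, the choices above and $B_{P_{J\cup\{i\}}}$. Then $\pi_{i,J}$ is the entry of $\Pi_{i,J}$ at the realized labels. By symmetry,
$$E(\|\Pi_{i,J}\|_2^2\mid k)=\psi_{k+|J|}$$
for a sequence $(\psi_b)$ in $[0,1]$ that does not depend on $i$ or $J$.

Since $P_{J\cup\{i\}}$-blocks are unions of $P_{\{i\}}$-blocks, $\Pi_{i,J}$ is a conditional expectation of $\Pi_{i,\emptyset}$. Orthogonality and telescoping give
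$$E(\pi_{i,\emptyset}-\pi_{i,J})^2\le E\|\Pi_{i,\emptyset}-\Pi_{i,J}\|_2^2=\frac1n\sum_{k=0}^{n-1}(\psi_k-\psi_{k+|J|})\le\frac hn=\frac1{\kappa z}.\tag{D.5}$$

**Step 4: most columns have nearly the prescribed probabilities.** Let $\chi_i=1$ if $m_{s_i}\pi_{i,\emptyset}>1+\eta$, let $\chi_i=-1$ if $m_{s_i}\pi_{i,\emptyset}<1-\eta$, and let $\chi_i=0$ otherwise. Let $F(J)$ be $\ell(P_J)$ truncated to $[-4z,4z]$.

Now draw $J$ uniformly among the subsets of $\{1,\dots,h\}$, independently of everything else. Set
$$D_i=F(J\setminus\{i\})-F(J\cup\{i\}).$$
Let $\zeta_i=1$ if $i\notin J$, and $\zeta_i=-1$ otherwise. These are independent uniform signs, and the $\chi_i$ do not depend on $J$. By the Cauchy–Schwarz inequality,
$$E\sum_{i=1}^h\chi_iD_i=2E\Big(F(J)\sum_{i=1}^h\chi_i\zeta_i\Big)\le8z\sqrt h.\tag{D.6}$$

Let $G_i$ be the event that
$$|\ell(P_{J\setminus\{i\}})|\le4z,\qquad|\ell(P_{J\cup\{i\}})|\le4z,\qquad|\pi_{i,J\setminus\{i\}}-\pi_{i,\emptyset}|\le\frac\eta{2m}.$$
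By (D.3), (D.5) and Markov's inequality,
$$\Pr(G_i^c)\le\frac{16}{\kappa z}+\frac{4m^2}{\eta^2\kappa z}\le\frac{20m^2}{\eta^2\kappa z}.$$
On $G_i$, (D.4) gives $\chi_iD_i\ge|\chi_i|\ln(1+\eta/2)\ge|\chi_i|\eta/4$. Outside $G_i$, we have $\chi_iD_i\ge-8z\ge|\chi_i|\eta/4-9z$. The $\chi_i$ have the same distribution, so dividing (D.6) by $h$ yields
$$\frac\eta4\Pr(\chi_1\ne0)\le\frac8{\sqrt\kappa}+\frac{180m^2}{\eta^2\kappa}\le\frac{\eta^2}4.$$
Thus $\Pr(\chi_1\ne0)\le\eta$.

**Step 5: the contradiction.** Fix values of $P_0$, $P$ and $j_1$ for which the conditional probability of $\chi_1\ne0$ is at most $\eta$. Form a structure whose points are the $P$-blocks of positive $\nu$-mass. Its $i$th partition groups the $P$-blocks that have the same label at $(i,j_1)$ and the same labels on the part of $u(P)$ outside column $j_1$.

Under this conditioning, the law of $B_P$ is $\nu$ normalized, and $s_1$ is uniform and independent of $B_P$. The $s_1$-block of $B_P$ has mass $\nu(B_{P_{\{1\}}})$. In the notation of Lemma D.1, the conditional probability of $\chi_1\ne0$ is therefore $\lambda^{-1}\sum_s\beta_s$. By the lemma, this exceeds $\eta$, a contradiction. Hence $R^*\ge e^{2z}$. ∎
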